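# Near-Optimal Price-Maker Bidding in Merit-Order Day-Ahead and Real-Time Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a wind power producer whose bid curve moves both the day-ahead price and the imbalance price. Delivery periods are cleared separately, and bids lie on a grid of $M$ volumes and $M$ prices. The markets obey the merit order, but may otherwise be discontinuous and adversarial. The producer may submit any bid curve on the grid. After each batch of $W$ auctions it observes its dispatch, the two prices and its generation. We give an algorithm whose regret over $T$ auctions, against any $N$ context-dependent bidding policies, is
$$O\big(T^{2/3}(\log N)^{1/3}(\log M)^{2/3}+\sqrt{WT\log N}\big).$$
For $M\ge 32T$ and $N\ge 2T$, this is optimal in the worst case up to factors logarithmic in $M$ and $T$. Against all bids with $n$ steps and for fixed $W$, the regret is $\tilde O(n^{1/3}T^{2/3})$ and the algorithm runs in polynomial time. On fine grids, linear regret is unavoidable in three neighboring settings: volume bids with revenue-only feedback, an added intraday auction, and two periods with general convex coupling.

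## I. Introduction

A wind power producer (WPP) sells energy one day before it knows its production, and settles the difference in the real-time market. A large WPP moves the prices of both markets. The classical treatment of this price-maker effect is bilevel optimization [2], [3], which needs a model of the competitors' bids.

Singhal, Fochesato, Aolaritei and Dörfler [1] proposed to learn the bid from market results instead. They adapt the contextual zooming algorithm of [4] to daily batches. For fixed batch size they obtain regret $\tilde O(T^{(d_c+1)/(d_c+2)})$, where $d_c$ is a zooming dimension of the bid-context space. This guarantee has three limitations. First, expected revenue must be Lipschitz in the bid, whereas clearing prices jump whenever the marginal unit changes. Second, for $d$ contexts and bids with $n$ price-volume pairs, $d_c$ can be as large as $d+2n$. Third, the market must be stationary. Structural assumptions, distribution shifts, strategic competitors and intraday markets are left open in [1].

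Work on uniform-price auctions covers bid curves and adversarial competitors [5]–[7]. With $M$ units and payoffs normalized to a bounded range, [6] obtains regret $\tilde O(M^{1/3}T^{2/3})$. In these papers the bidder knows the value of each unit. For a WPP, that value is set by a second market, which is unknown and also reacts to the bid. General bounds for $N$ policies [11], [12] grow polynomially with the number of actions. For discontinuous rewards, [8] competes with a smoothed benchmark, while [9] requires all jumps to have the same sign. The revenue of a WPP jumps upward when it is long and downward when it is short.

The closest abstract problem is that of Zuo [10]. There the actions are totally ordered, and the loss has an increasing and a decreasing part that are observed separately. Square-root regret against expert advice is obtained from two queries per round. Bids consisting of one volume have this ordered structure, and we do not claim the totally ordered case as new. Bid curves, however, cross. Which of two curves sells more depends on a demand curve of which the WPP sees only one point. Overcoming this hidden order is the main technical step of this paper.

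**Contributions.** We replace continuity and stationarity by the merit order: selling more can only lower the spot price and raise the imbalance price. For separately cleared periods on a grid, with dispatch, prices and generation observed, we prove the following.

- The WPP can compete with any $N$ policies that map contexts to bid curves, with regret polylogarithmic in $N$ and $M$ (Theorem 1). The curves it submits may have more steps than those of the policies.
- In the stationary setting of [1], with a Lipschitz condition in the context only and $T\ge nW^{d+3}$, the regret against the best $n$-step bid for each context is $\tilde O(n^{1/(d+3)}T^{(d+2)/(d+3)})$. The size of the bid no longer enters the exponent of $T$ (Corollary 1).
- On fine grids, these rates are optimal in the worst case up to logarithmic factors (Theorem 2).
- On fine grids, the merit order does not suffice for learning under the revenue-only protocol of [1], with an intraday auction, or with general convex coupling of two periods (Theorem 3).

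We build on exponential weights with expert advice [11] and on the path representation of bids in [5], [6]. Our rule for choosing anchor points is borrowed from online hitting sets for intervals [13]. The delay term is the one known for finitely many actions [12]. The lower bounds adapt the flat-revenue construction of [14] and the hidden-point arguments familiar from bilateral trade [15].

**Outline.** Section II models the two markets, and Section III defines the learning problem. Section IV presents the algorithm and its regret. Section V gives the impossibility results, and Section VI concludes. All proofs are in the appendices.

## II. Price-maker setting under the merit order

### A. Day-ahead and real-time markets

The WPP's capacity is normalized to one and divided into $M\ge2$ lots. Prices are normalized to $[0,1]$, and spot prices have the form $v/M$ for a tick $v\in\{1,\dots,M\}$. Negative prices are covered by a shift, since adding a constant to both prices changes the revenue of all bids equally.

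A *bid* is a nondecreasing function $f:\{0,\dots,M\}\to\{0,\dots,M\}$ with $f(0)=0$, where $f(v)$ is the number of lots offered at tick $v$. It is an *$n$-step bid* if it increases at most $n$ times. It is a *volume bid* if it is constant on $\{1,\dots,M\}$.

A *market* is a triple $\theta=(D,\Lambda,g)$ consisting of a residual demand curve, an imbalance price curve and the realized generation $g\in[0,1]$. At tick $v$, the other participants are willing to absorb any volume between $D(v)$ and $D(v-1)$. If the WPP sells $u$ lots, the imbalance price is $\Lambda(u)$.

**Assumption 1 (Merit order).** The function $D:\{0,\dots,M\}\to\{0,\dots,M+1\}$ is nonincreasing, with the boundary conventions $D(0)=M+1$ and $D(M)=0$. The function $\Lambda:\{0,\dots,M\}\to[0,1]$ is nondecreasing.

The day-ahead market clears where the two curves meet, with ties resolved toward the lower price and volume:
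$$v^*=\min\{v:f(v)\ge D(v)\},\qquad u^*=\max\{D(v^*),f(v^*-1)\}.\tag{1}$$
The dispatch is $q=u^*/M$, the spot price is $\lambda^S=v^*/M$, and the imbalance price is $\lambda^I=\Lambda(u^*)$. As in [1], the revenue is
$$r(f)=\lambda^Sq+\lambda^I(g-q)\in[-1,1].$$

### B. Structure of the price-maker's revenue

Write $r=a-b$, where
$$a=q+\lambda^Ig,\qquad b=(1-\lambda^S+\lambda^I)\,q.\tag{2}$$
Order the grid $G=\{0,\dots,M+1\}\times\{0,\dots,M\}$ by
$$(u,v)\preceq(u',v')\iff u\le u'\text{ and }v\ge v'.$$
We identify a bid $f$ with the set $A_f=\{(u,v):u\le f(v)\}$. Bids are then exactly the down-sets of $G$ that contain $(0,0)$ and contain neither $(1,0)$ nor $(M+1,M)$.

**Lemma 1.** Under Assumption 1, each market determines a chain $(0,M)=z_0\prec z_1\prec\dots\prec z_{2M+1}=(M+1,0)$ with the following properties.

1. For each bid $f$ there is a unique $l$ with $z_l\in A_f$ and $z_{l+1}\notin A_f$. We call $(z_l,z_{l+1})$ its *crossing*.
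2. The quantities (2) depend on the bid only through $l$. Their values $a_l,b_l$ lie in $[0,2]$ and are nondecreasing in $l$.
3. The crossing can be computed from $f$, $q$ and $\lambda^S$.

## III. Problem setting

The $T$ rounds are divided into consecutive batches of $W$ rounds, the last of which may be shorter. Before each batch, the environment fixes a context $x_t\in\mathcal X$ and a market $\theta_t$ for each of its rounds. It may use everything that happened in earlier batches. Thus markets may drift, and competitors may react to the WPP's past bids.

In round $t$, the WPP sees $x_t$ and submits a bid $f_t$, possibly at random. At the end of the batch it observes $(q_t,\lambda^S_t,\lambda^I_t,g_t)$ for each round. It never observes the curves $D_t$ and $\Lambda_t$.

A *policy* maps contexts to bids. Given a class $\Pi=\{\pi_1,\dots,\pi_N\}$ with $N\ge2$, the regret is
$$R(T)=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big[r_t(\pi(x_t))-r_t(f_t)\big].$$
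Each policy is evaluated on the realized markets, at the prices that its own bids would have produced. We assume nothing about $\mathcal X$ or $\Pi$.

## IV. Online bidding algorithm

### A. Algorithm description

The algorithm keeps a weight on each policy. In each round, it compresses the $N$ advised bids into two short menus of nested bids and submits a random menu bid. The menus serve two purposes. A random menu bid earns almost as much as a random advised bid, in every market. Its outcome also gives an optimistic estimate of the revenue of every advised bid. One menu is used to overestimate $a$, and the other to underestimate $b$.

Fix an integer $k\ge1$, and put $H=1+\lfloor\log_2M\rfloor$ and $K=kH+1$. Let $A_1,\dots,A_N$ be the advised bids, with positive weights $w_i$ that sum to one.

**Bands.** The function
$$\psi(z)=\sum_iw_i\mathbf 1\{z\in A_i\}$$
is nonincreasing on $G$. For $j=1,\dots,k$, define the band
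$$L_j=\{z:0<\psi(z)<1,\ \lceil k\psi(z)\rceil=j\}.$$

**Anchors.** Number the minimal elements of $L_j$ as $1,2,\dots$ by increasing volume. There are at most $M$ of them. Since they are incomparable, their prices increase as well. Hence, for $z\in L_j$, the numbers of the minimal elements $\preceq z$ form a nonempty interval $I^-(z)$.

Let $h^-(z)\in\{0,\dots,H-1\}$ be the largest $h$ such that $I^-(z)$ contains a multiple of $2^h$. This multiple is unique, because a multiple of $2^{h+1}$ lies between any two odd multiples of $2^h$. The minimal element with this number is the lower anchor $\tau^-(z)$.

Define $I^+(z)$, $h^+(z)$ and the upper anchor $\tau^+(z)$ in the same way, using the maximal elements of $L_j$ that are $\succeq z$. If $\psi(z)\in\{0,1\}$, put $\tau^\pm(z)=z$. In all cases $\tau^-(z)\preceq z\preceq\tau^+(z)$.

**Menus.** Define ranks $\rho^\pm(z)=0$ if $\psi(z)=1$, and $\rho^\pm(z)=K$ if $\psi(z)=0$. For $z\in L_j$, put
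$$\rho^-(z)=(k-j)H+1+h^-(z),\qquad \rho^+(z)=(k-j)H+H-h^+(z).$$
For $\sigma\in\{-,+\}$ and $s\in\{0,\dots,K-1\}$, the menu bids are
$$B^\sigma_s=\{z:\rho^\sigma(z)\le s\}.$$
Lemma 2 in Appendix B shows that these sets are valid bids.

**Estimates.** Let $\chi_i^\sigma(z)=\mathbf 1\{\tau^\sigma(z)\in A_i\}$. Suppose that $B_s^\sigma$ is submitted and has crossing $(z,z')$. With $y^-=a$ and $y^+=-b$, set
$$\hat r(i)=\frac{2K\,y^\sigma}{\rho^\sigma(z')-\rho^\sigma(z)}\,\big(\chi_i^\sigma(z)-\chi_i^\sigma(z')\big).\tag{3}$$
The denominator is at least one. By Lemma 1, the WPP can compute (3) from its feedback.

> **Algorithm 1: Nested-menu bidding**
>
> **Input:** $\Pi$, $k$ and $\eta>0$. Set $S_i=0$ for all $i$.
>
> **For each batch:**
> 1. Set $w_i=e^{\eta S_i}/\sum_{i'}e^{\eta S_{i'}}$.
> 2. **Predict phase.** In each round $t$, build the menus for the advised bids $\pi_i(x_t)$. Draw a fresh pair $(\sigma,s)$ uniformly at random and submit $B_s^\sigma$.
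> 3. **Update phase.** For each round of the batch, add the estimate (3) to $S_i$, for all $i$.

### B. Regret analysis

**Theorem 1 (Regret bound).** Suppose that every market satisfies Assumption 1. Run Algorithm 1 with
$$k=\max\Big\{1,\Big\lfloor\Big(\frac{T}{H^2\ln N}\Big)^{1/3}\Big\rfloor\Big\},\qquad \eta=\frac1{12}\sqrt{\frac{\ln N}{T(kH^2+W)}}.$$
Then
$$R(T)\le74\Big[(T^2H^2\ln N)^{1/3}+\sqrt{WT\ln N}\Big].$$
If all policies advise volume bids, one may take $H=1$, and the algorithm submits only volume bids.

The estimate (3) tests each advised bid at only two grid points. This makes some exponentially large classes tractable.

**Corollary 1.** Under Assumption 1, the following bounds are attained with a number of arithmetic operations per round that is polynomial in $M$.

(a) The regret against all fixed $n$-step bids is $O(Hn^{1/3}T^{2/3}+\sqrt{WTnH})$.

(b) Suppose that the pairs $(x_t,\theta_t)$ are i.i.d. and that $\mathcal X\subseteq[0,1]^d$. Suppose also that $\mu(f,x)=\mathbb E[r_t(f)\mid x_t=x]$ is 1-Lipschitz in $x$, in the maximum norm, for each $n$-step bid $f$. If $T\ge nW^{d+3}$, the regret against the oracle that chooses the best $n$-step bid for each context is
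$$O\big(Hn^{1/(d+3)}T^{(d+2)/(d+3)}\big).$$

Part (b) uses the benchmark of [1]. Its exponent is the worst-case exponent that [1] gives for a single volume decision, but it holds for $n$-step curves and without continuity in the bid.

**Theorem 2 (Lower bounds).** There is an absolute constant $c_0>0$ such that, for $M\ge32T$, the worst-case regret of every algorithm is at least:

(a) $c_0\min\{T,\ n^{1/3}T^{2/3}+\sqrt{WTn}\}$ against all fixed $n$-step bids, for $1\le n\le T$;

(b) $c_0\,n^{1/(d+3)}T^{(d+2)/(d+3)}$ in the setting of Corollary 1(b);

(c) $c_0\min\{T,\ (T^2\ln N/\ln(2T))^{1/3}+\sqrt{WT\ln N}\}$ against some class of at most $N$ policies, for each $N\ge2T$.

In the instances behind Theorem 2, the spot price determines the whole residual demand curve. Publishing the day-ahead curves after clearing therefore cannot improve these rates by more than logarithmic factors.

## V. Limits of learnability

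We consider three changes to the model.

**(a) Revenue-only feedback.** The WPP submits volume bids and observes only its revenue. These are the bids and the feedback used by the bandit algorithm in the experiments of [1].

**(b) An intraday auction.** After seeing its day-ahead result of $u$ lots, the WPP bids in a second auction cleared by (1), where it sells $u'$ further lots. The imbalance $g-(u+u')/M$ is settled at a price that is nondecreasing in $u+u'$.

**(c) Two coupled periods.** A round comprises two delivery periods, each with its own day-ahead auction. The two imbalance prices lie in $[0,1]$. They form the gradient of a convex piecewise linear balancing cost $\Phi(u_1,u_2)$, as in a linear dispatch program with general coupling constraints.

In (b) and (c), the WPP observes all its dispatched volumes, all prices and its generation.

**Theorem 3 (Impossibility).** Let $M\ge2^{11}T$ be a multiple of 16, let $W=1$, and let there be no contexts. In each of the settings (a)–(c), there is a class of at most $M$ fixed actions against which every algorithm has regret at least $T/64$ on some i.i.d. sequence of markets.

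In setting (a), observing the prices and the generation would reduce the regret to $O(T^{2/3}(\ln M)^{1/3})$, by Theorem 1. Revenue alone thus discards information that is essential when prices jump. Parts (b) and (c) show that extensions to intraday trading or to general coupled clearing need further assumptions.

## VI. Conclusion

For separately cleared day-ahead and real-time markets, the merit order is enough for a price-maker WPP to learn from its own market results. On fine grids, we determined the worst-case regret up to logarithmic factors, jointly in the horizon, the delay and the size of the policy class.

The results are theoretical, and the constants have not been optimized. Menu bids may have up to $M$ steps, and we leave open the optimal rate when the learner itself is limited to $n$ steps. We also do not know whether the factor $H$ in Theorem 1 is necessary. Finally, Theorem 3(c) uses general coupling, so special structures such as ramping limits may still be learnable.

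## Appendix A. Proof of Lemma 1

Start at $(0,M)$. From $(u,v)$, move to $(u+1,v)$ if $u<D(v)$, and to $(u,v-1)$ otherwise. The walk reaches $(M+1,0)$ after $2M+1$ moves. Every visited point satisfies $u\le D(v)$, and also $u\ge D(v+1)$ if $v<M$.

A bid is a down-set that contains the first point of this chain and not the last. This proves part 1. There are two kinds of crossing.

- The crossing goes from $(u,v)$ to $(u,v-1)$. Then $f(v-1)<u=D(v)\le f(v)$. Since $f-D$ is nondecreasing, (1) gives $(u^*,v^*)=(u,v)$. In this case $f(v^*-1)<u^*$.
- The crossing goes from $(u,v)$ to $(u+1,v)$. Then $f(v)=u<D(v)$ and $f(v+1)\ge u\ge D(v+1)$. Hence $(u^*,v^*)=(u,v+1)$. In this case $f(v^*-1)=u^*$.

Comparing $f(v^*-1)$ with $u^*$ identifies the kind, and hence the crossing. This proves part 3.

In both cases, $u^*$ is the first coordinate of $z_l$, and $v^*-1$ is the second coordinate of $z_{l+1}$. So $q$, $1-\lambda^S$ and $\lambda^I$ are nondecreasing functions of $l$ with values in $[0,1]$. Part 2 now follows from (2). ∎

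## Appendix B. Proof of Theorem 1

**Lemma 2 (Menus).** The construction of Section IV-A has the following properties, for both signs $\sigma$.

1. The rank $\rho^\sigma$ is nondecreasing on $G$, and each $B_s^\sigma$ is a bid.
2. If $z\preceq z'$ and $\rho^\sigma(z)=\rho^\sigma(z')$, then $\chi_i^\sigma(z)=\chi_i^\sigma(z')$ for all $i$.
3. For each $z$, the five numbers $\psi(z)$, $\psi(\tau^\pm(z))$ and $1-\rho^\pm(z)/K$ lie in a common interval of length $1/k$.

*Proof.* Let $z\preceq z'$, so that $\psi(z)\ge\psi(z')$. There are three cases.

- If $\psi(z)=\psi(z')\in\{0,1\}$, the ranks agree. Since all weights are positive, each $A_i$ contains both points or neither.
- If both points lie in one band, then $I^-(z)\subseteq I^-(z')$ and $I^+(z)\supseteq I^+(z')$. Enlarging an interval cannot decrease $h$. If $h$ is unchanged, then so is the selected number, by uniqueness. Thus $\rho^\sigma(z)\le\rho^\sigma(z')$, and equality implies $\tau^\sigma(z)=\tau^\sigma(z')$.
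- Otherwise $\rho^\sigma(z)<\rho^\sigma(z')$, because the ranks in $L_j$ lie between $(k-j)H+1$ and $(k-j+1)H$.

This proves monotonicity and part 2. The set $B_s^\sigma$ is therefore a down-set. It contains all points with $\psi=1$, including $(0,0)$. It contains no point with $\psi=0$, so it omits $(1,0)$ and $(M+1,M)$. Hence it is a bid.

For part 3, the five numbers coincide if $\psi(z)\in\{0,1\}$. If $z\in L_j$, then both anchors lie in $L_j$, and $(j-1)H+1\le K-\rho^\sigma(z)\le jH$. Since $K=kH+1$, all five numbers lie in $[(j-1)/k,\,j/k]$. ∎

**Lemma 3 (Estimates).** Fix a market, the advised bids and their weights. Let $B=B_s^\sigma$ with $(\sigma,s)$ uniform, and let $\tilde r(i)=\mathbb E\,\hat r(i)$. Then $|\hat r(i)|\le4K$, $|\tilde r(i)|\le2$, and
$$\tilde r(i)\ge r(A_i),\tag{4}$$
$$\sum_iw_i\tilde r(i)\le\mathbb E\,r(B)+4/k,\tag{5}$$
$$\sum_iw_i\,\mathbb E\,\hat r(i)^2\le320\,kH^2.\tag{6}$$

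*Proof.* The bound on $|\hat r(i)|$ follows from $|y^\sigma|\le2$. Below, sums over $l$ run from $0$ to $2M$.

Put $\alpha_l=a_l-a_{l-1}$ and $\beta_l=b_l-b_{l-1}$, with $a_{-1}=b_{-1}=0$. By Lemma 1, each of these sequences is nonnegative and has sum at most 2. Moreover, every bid $A$ satisfies
$$r(A)=\sum_l(\alpha_l-\beta_l)\mathbf 1\{z_l\in A\}.\tag{7}$$

Let $\Delta_l^\sigma=\rho^\sigma(z_{l+1})-\rho^\sigma(z_l)$. For each $\sigma$, these are nonnegative integers with sum $K$. The probability of drawing the sign $\sigma$ and obtaining crossing $l$ is $\Delta_l^\sigma/(2K)$. When this probability is zero, Lemma 2(2) gives $\chi_i^\sigma(z_l)=\chi_i^\sigma(z_{l+1})$. Therefore
$$\tilde r(i)=\sum_\sigma\sum_ly_l^\sigma\big(\chi_i^\sigma(z_l)-\chi_i^\sigma(z_{l+1})\big)=\sum_l\big(\alpha_l\chi_i^-(z_l)-\beta_l\chi_i^+(z_l)\big).\tag{8}$$
The second equality is summation by parts, using $\chi_i^\sigma(z_{2M+1})=0$. In particular, $|\tilde r(i)|\le2$.

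Since $A_i$ is a down-set, $\chi_i^+(z)\le\mathbf 1\{z\in A_i\}\le\chi_i^-(z)$. Comparing (7) with (8) proves (4).

Let $\varphi(z)=\mathbb P(z\in B)$. This is the average of the two numbers $1-\rho^\pm(z)/K$. By (7) and (8),
$$\sum_iw_i\tilde r(i)-\mathbb E\,r(B)=\sum_l\alpha_l\big[\psi(\tau^-(z_l))-\varphi(z_l)\big]+\sum_l\beta_l\big[\varphi(z_l)-\psi(\tau^+(z_l))\big].$$
Each bracket is at most $1/k$ by Lemma 2(3). This proves (5).

For comparable points $z,z'$, we have
$$\sum_iw_i\big|\mathbf 1\{z\in A_i\}-\mathbf 1\{z'\in A_i\}\big|=|\psi(z)-\psi(z')|.$$
Apply this to the consecutive pairs in the sequence $\tau^\sigma(z_l),z_l,z_{l+1},\tau^\sigma(z_{l+1})$. By Lemma 2(3), the outer pairs contribute at most $1/k$ each, and the middle pair at most $\Delta_l^\sigma/K+2/k$. Hence, whenever $\Delta_l^\sigma\ge1$,
$$\sum_iw_i\big(\chi_i^\sigma(z_l)-\chi_i^\sigma(z_{l+1})\big)^2\le\frac4k+\frac{\Delta_l^\sigma}K\le\frac{5\Delta_l^\sigma}k.$$
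At most $2K$ pairs $(\sigma,l)$ have $\Delta_l^\sigma\ge1$. Each contributes to the left side of (6) at most
$$\frac{\Delta_l^\sigma}{2K}\cdot\frac{16K^2}{(\Delta_l^\sigma)^2}\cdot\frac{5\Delta_l^\sigma}k=\frac{40K}k.$$
The total is at most $80K^2/k$. Since $K\le2kH$, this proves (6). ∎

*Proof of Theorem 1.* We may assume that $T\ge\max\{H^2,W\}\ln N$, since otherwise the bound exceeds $2T$. Then $k^3H^2\ln N\le T$, and the choice of $\eta$ gives
$$16K^2\eta^2W\le\frac{64k^2H^2\ln N}{144\,T}\le\frac12,\qquad 2\eta W\le\frac12.\tag{9}$$
In particular, $\eta|\hat r_t(i)|\le4K\eta\le1$.

Fix a batch $\mathcal B$. Let $\mathbb E'$ denote expectation conditional on the earlier batches and on the contexts and markets of $\mathcal B$. Under this conditioning, the weights are fixed and the estimates of different rounds are independent. Put
$$X_i=\eta\sum_{t\in\mathcal B}\tilde r_t(i),\qquad Y_i=\eta^2\sum_{t\in\mathcal B}\mathbb E'\hat r_t(i)^2.$$
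By Lemma 3 and (9), we have $|X_i|\le2\eta|\mathcal B|\le1/2$ and $0\le Y_i\le1/2$. Using $e^x\le1+x+x^2$ for $x\le1$, first in each round and then once more, we obtain
$$\mathbb E'\exp\Big(\eta\sum_{t\in\mathcal B}\hat r_t(i)\Big)\le e^{X_i+Y_i}\le1+X_i+2Y_i+2X_i^2.$$

Let $Z$ and $Z'$ be the values of $\sum_ie^{\eta S_i}$ before and after the batch. Jensen's inequality, (5) and (6) give
$$\mathbb E'\ln\frac{Z'}Z\le\sum_iw_i(X_i+2Y_i+2X_i^2)\le\sum_{t\in\mathcal B}\Big[\eta\,\mathbb E'r_t(f_t)+\frac{4\eta}k+\eta^2(640kH^2+8W)\Big].$$
Initially $Z=N$. At the end, $\ln Z\ge\eta S_i$ for each $i$, and (4) gives $\mathbb E S_i\ge\mathbb E\sum_tr_t(\pi_i(x_t))$. Summing over the batches yields
$$R(T)\le\frac{\ln N}\eta+640\,\eta T(kH^2+W)+\frac{4T}k\le66\sqrt{T(kH^2+W)\ln N}+\frac{4T}k.$$
Both $\sqrt{TkH^2\ln N}$ and $T/(2k)$ are at most $(T^2H^2\ln N)^{1/3}$, which gives the stated bound.

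If all advised bids are volume bids, every nonempty band is a rectangle $\{u_1,\dots,u_2\}\times\{1,\dots,M\}$. It has one minimal and one maximal element, so $h^\pm=0$ and the proof applies with $H=1$. For $v\ge1$, the ranks then depend only on $u$, so the menu bids are volume bids. ∎

## Appendix C. Proof of Corollary 1

(a) There are at most $(M+1)^{2n}$ bids with $n$ steps. Hence $\ln N\le2nH$, and Theorem 1 gives the bound.

By (3), the score of a bid $f$ has the form $\sum_{z\in A_f}C(z)$, where $C$ is an array on $G$ in which each round changes at most two entries. The weight of $f$ is thus proportional to a product over $v$ of factors that depend only on $f(v)$. Run a forward-backward recursion on the states
$$(v,\ f(v),\ \text{number of steps so far}).$$
There are $O(M^3)$ states. The recursion gives the distribution of each $f(v)$ under the weights, and hence $\psi$. Anchors and ranks are then found by enumeration on $G$.

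(b) Let $\kappa=\lfloor(T/n)^{1/(d+3)}\rfloor$, so that $\kappa\ge W$. Partition $[0,1]^d$ into $\kappa^d$ equal cubes. Let $\Pi$ consist of all assignments of an $n$-step bid to each cube.

In each cube that meets $\mathcal X$, choose the optimal bid for one of its contexts. By the Lipschitz condition, this policy loses at most $2/\kappa$ per round against the oracle. Also,
$$\ln N\le2nH\kappa^d\le2HT/\kappa^3.$$
Theorem 1 therefore gives total regret $O(HT/\kappa)$, as claimed. The weights factor over the cubes, so the recursion of part (a) applies to the cube containing $x_t$. ∎

## Appendix D. Proof of Theorem 2

Call the demand *flat at tick $j+1$* if $D(v)=M+1$ for $v\le j$ and $D(v)=0$ for $v>j$. Every bid then has $v^*=j+1$ and $u^*=f(j)$.

**Base market.** Take $J$ contexts, integers $n\ge1$ and $Q\ge2$ with $16nQ\le M$, and $0<\varepsilon\le1/(6Q)$. Draw a *cell* $c=(x,j)$ uniformly, where $x$ is the context and $j\in\{1,\dots,n\}$. The demand is flat at tick $j+1$, so $\lambda^S\le1/16$.

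Put $u_j=\lceil M/4\rceil+(j-1)Q$. The candidate volumes $u_j+1,\dots,u_j+Q$ lie in $[M/4,M/2]$.

Let $g\in\{0,1\}$ be an independent fair coin. Set $\Lambda(u)=\mathbf 1\{u\ge\xi\}$, where the random threshold $\xi\in\{0,\dots,M,\infty\}$ satisfies $\mathbb P(\xi\le u\mid c,g)=F_g(u)$. With $q=u/M$, these distribution functions are
$$F_0(u)=\frac14+\frac{\min\{(u-u_j)_+,\,Q+1\}}{2(Q+1)},\qquad F_1(u)=(F_0(u)-2\lambda^S)\min\Big\{1,\frac q{1-q}\Big\}.$$
Here and below, a positive number divided by zero is $\infty$. Both functions are nondecreasing with values in $[0,1]$. Given the cell, the mean revenue at dispatch $q$ is
$$\lambda^Sq+\tfrac12F_1(u)(1-q)-\tfrac12F_0(u)q=\tfrac12(F_0(u)-2\lambda^S)\big(\min\{q,1-q\}-q\big).$$
It is zero for $q\le1/2$ and negative otherwise.

**Perturbation.** Let $\omega$ assign an index in $\{1,\dots,Q\}$ to each cell. In cell $c$, lower $F_0$ by $\varepsilon$ at the single point $u_j+\omega(c)$, and keep $F_1$ unchanged. This moves mass $\varepsilon$ between two adjacent atoms of mass $1/(2Q+2)\ge2\varepsilon$, so it gives a valid distribution.

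The mean revenue at that point becomes $\varepsilon q/2\in[\varepsilon/8,\varepsilon/4]$. It is unchanged elsewhere.

Let $\pi_\omega(x)$ offer $u_j+\omega(x,j)$ lots at each tick $j\in\{1,\dots,n\}$, and remain constant afterwards. This is an optimal bid, and it has $n$ steps. There are $Q^{Jn}$ such policies.

Let $U_t(c)$ be the number of lots that the algorithm would sell in round $t$ if the current cell were $c$. We draw markets either independently in each round or once per batch. In both cases, $U_t(c)$ is independent of the current draw. The regret against $\pi_\omega$ is therefore at least
$$\frac{\varepsilon}{8Jn}\sum_t\sum_c\mathbb P_\omega\big(U_t(c)\ne u_j+\omega(c)\big).\tag{10}$$

Fix $t$, $c$ and the values of $\omega$ outside $c$. Let $P_i$ be the law of the information determining $U_t(c)$ when $\omega(c)=i$. Let $P_0$ be this law when cell $c$ is unperturbed. Suppose that
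$$\frac1Q\sum_{i=1}^Q\mathrm{KL}(P_0\|P_i)\le\frac18.\tag{11}$$
Pinsker's and Jensen's inequalities then give
$$\frac1Q\sum_iP_i\big(U_t(c)=u_j+i\big)\le\frac1Q+\frac14\le\frac34.$$
If (11) holds for all these choices, averaging (10) over $\omega$ shows that some instance has regret at least $\varepsilon T/32$.

**Independent rounds.** Take $\varepsilon=1/(6Q)$ and suppose that $JnQ^3\ge T$. The feedback laws under $P_0$ and $P_i$ differ only in rounds with cell $c$ and dispatch $u_j+i$. In such a round, the divergence is half that between two Bernoulli laws whose means lie in $[1/4,3/4]$ and differ by $\varepsilon$. By the bound $\mathrm{KL}\le\chi^2$, it is at most $3\varepsilon^2$.

Under $P_0$, the expected numbers of such rounds sum over $i$ to at most $T/(Jn)$. By the chain rule, the left side of (11) is at most $3\varepsilon^2T/(JnQ)\le1/12$. Hence some instance has
$$R(T)\ge T/(192Q).\tag{12}$$

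**One draw per batch.** Take $J=1$, $Q=2$ and $\varepsilon=\frac1{12}\min\{1,\sqrt{Wn/T}\}$. Use the same draw $(c,g,\xi)$ throughout a batch, and reveal it afterwards.

The two perturbed atoms have mass $1/6$. A draw with cell $c$ thus has divergence at most $\frac12(12+6)\varepsilon^2=9\varepsilon^2$. At most $T/W$ draws are revealed before any round, so $\mathrm{KL}(P_0\|P_i)\le9\varepsilon^2T/(Wn)\le1/16$. Hence some instance has
$$R(T)\ge\min\{T,\sqrt{WTn}\}/384.\tag{13}$$

**Choice of parameters.** In all the following choices, $nQ\le2T$, so $16nQ\le M$.

For (a), apply (12) with $J=1$ and $Q=\max\{2,\lceil(T/n)^{1/3}\rceil\}\le2(T/n)^{1/3}$. Take the larger of this bound and (13).

For (b), take $Q=\max\{2,\lceil(T/n)^{1/(d+3)}\rceil\}$ and $\mathcal X=\{1/Q,\dots,1\}^d$, so that $J=Q^d$. Distinct contexts are at distance at least $1/Q$, while $|\mu(f,x)-\mu(f,x')|\le\varepsilon/4$. The Lipschitz condition therefore holds, and (12) gives the claim.

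For (c), the constructions for (a) use only $Q^n$ policies. In (12), take $n=\min\{T,\lfloor\ln N/\ln(2T)\rfloor\}$ and note that $Q\le2T$. In (13), take $n=\min\{T,\lfloor\log_2N\rfloor\}$. Both classes have at most $N$ policies. Choose the one that gives the larger bound. ∎

## Appendix E. Proof of Theorem 3

In each setting we construct $m\ge M/16$ market distributions, indexed by $j$. We also give comparator actions, pairwise disjoint action sets $E_j$, and a reference feedback law for each action. Under distribution $j$, they have three properties:

- every action outside $E_j$ has its reference feedback law;
- every action outside $E_j$ earns at least $1/32$ less than comparator $j$ in expectation;
- no action's expected revenue exceeds that of comparator $j$ by more than 1.

These properties suffice. Run the algorithm with the reference feedback. It visits at most $T$ of the sets $E_j$, so some $E_j$ is visited with probability at most $T/m\le1/128$. The same bound holds under distribution $j$, because the two runs can be coupled until the first visit. The regret is then at least
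$$T\Big(\frac{127}{128}\cdot\frac1{32}-\frac1{128}\Big)\ge\frac T{64}.$$
In all three constructions, $g\in\{0,1\}$ is a fair coin. The third property holds because revenues are at most 1 and the comparators have nonnegative mean revenue.

**(a) Revenue-only feedback.** Let $j$ range over the integers in $[M/4,3M/4]$, and write $q=u/M$. If $g=1$, the demand is flat at tick 2 and
$$\Lambda(u)=\min\Big\{1,\frac1{8(1-q)}\Big\}\mathbf 1\{u\ge j\}.$$
If $g=0$, the demand is flat at tick $M$ and
$$\Lambda(u)=1-\frac2M-\min\Big\{\frac12,\frac1{8q}\Big\}\mathbf 1\{u\le j\}.$$
Both markets satisfy Assumption 1. The volume bid $u$ earns $2q/M$, plus a bonus equal to
$$\min\{1-q,\tfrac18\}\mathbf 1\{u\ge j\}\ \text{ if }g=1,\qquad \min\{\tfrac q2,\tfrac18\}\mathbf 1\{u\le j\}\ \text{ if }g=0.$$
For $u\ne j$, the bonus is $0$ or $\min\{q/2,1-q,1/8\}$ with equal probability. The resulting revenue law does not depend on $j$, and we take it as the reference. Its mean is at most $1/16+2/M$. The volume bid $j$ earns at least $1/8$. Take it as the comparator and as the only element of $E_j$.

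**(b) An intraday auction.** An action consists of a day-ahead bid and a rule for choosing the intraday bid from the day-ahead result. Let $m=M/16$. In the reference market, the day-ahead demand is $D(v)=2(m+1-v)_+$ for $v\ge1$. The intraday demand is flat at tick 2, and $\lambda^I=\mathbf 1\{u+u'>M/2\}$.

Distribution $j\in\{1,\dots,m\}$ replaces $D(j)$ by $D(j)+g$, which preserves monotonicity. Let $E_j$ contain the actions whose day-ahead bid clears at tick $j$ in the reference market.

By (1), an action outside $E_j$ has the same outcome as in the reference market. Its total position $u+u'$ is independent of $g$, so its mean imbalance revenue is
$$\mathbf 1\{u+u'>M/2\}\Big(\frac12-\frac{u+u'}M\Big)\le0.$$
The two auctions together pay at most $(m+3)/M\le1/8$.

Comparator $j$ submits $f(v)=M\,\mathbf 1\{v\ge j\}$ in the day-ahead auction and the volume bid $M/2-D(j)$ in the intraday auction. It sells $D(j)+g$ lots in the first auction, so its total position is $M/2+g$. Its mean revenue is at least $\frac12(\frac12-\frac1M)\ge\frac18+\frac1{32}$.

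**(c) Two coupled periods.** Both periods have generation $g$ and demand flat at tick 2. With $\delta=M^{-2}$ and signs $e_i\in\{-1,1\}$, define the convex piecewise linear cost
$$\Phi(u_1,u_2)=\max_{i\in\{0,\dots,M\},\ s\in\{0,1\}}\Big\{\delta\Big(iu_1-\frac{i^2}2\Big)+s\Big(u_2-\frac M2-\frac{\delta e_i}8\Big)\Big\}.$$
Consider a point of $\{0,\dots,M\}^2$. For each $s$, the choice $i=u_1$ beats every other $i$ by at least $\delta/2-\delta/4>0$. The coefficient of $s$ is nonzero, so the maximizer is unique. The imbalance prices are therefore $(\delta u_1,s)$. Here $s=1$ exactly when $u_2>M/2$, or when $u_2=M/2$ and $e_{u_1}=-1$.

In the reference market, all $e_i$ equal 1. Distribution $j\in\{1,\dots,M\}$ changes $e_j$ to $-1$ when $g=1$. Let $E_j$ contain the pairs of bids with dispatch $(j,M/2)$. The comparator is the corresponding pair of volume bids.

Outside $E_j$, the feedback is that of the reference market, and the mean imbalance revenue of the second period is at most 0. For the comparator, that mean is $1/4$. All other payments total at most $5/M$ in absolute value. The gap is thus at least $1/4-10/M\ge1/32$. ∎
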